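# The Duality Gap of Minimax AUC Fairness: Tight Bounds With a Matching Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax AUC fairness asks for one scoring function whose intra-group and inter-group AUCs are all large. In classification, protecting all groups at once is exactly as hard as serving the hardest mixture of groups. We show that this fails for the AUC and determine by how much. Suppose that every mixture of $k$ groups has its own scorer with AUC at least $1-\varepsilon$. Then a single attribute-blind scorer keeps all $k^2$ group-level errors within $O(\varepsilon\min\{k,\sqrt{\log(1/\varepsilon)}\})$, and this order is tight for every $k$ and $\varepsilon$. The worst ratio for $k$ groups is $k/2+O(\sqrt k)$, and it is exactly $(k+1)/2$ if non-transitive comparisons are allowed. The minimax logistic objective attains the optimal order. The classical Hellinger solution of robust testing can lose a factor of order $\log(1/\varepsilon)$ with only two groups.

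## 1 Introduction

Rawlsian approaches to fair learning minimize the error of the worst-off group. For randomized classifiers, the minimax theorem identifies the optimal value with the Bayes error of the hardest mixture of groups. Whenever a fairness target is out of reach, some population is therefore intrinsically hard to classify.

Ranking errors involve two individuals, who may belong to different groups. Yang, Ko, Varshney and Ying (2023) accordingly maximize the smallest of all intra-group and inter-group AUCs. The AUC is bilinear in the laws of the two classes, so their criterion equals the worst AUC over all group compositions of the positives and the negatives. This suggests the following question.

> *If every mixture of the groups can be ranked well by a scorer of its own, how well can one scorer rank all pairs of groups?*

We answer it for population risks and unrestricted scorers. Our contributions are the following.

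1. We prove that the worst-case ratio between the two errors is $\Theta(\min\{k,\sqrt{\log(1/\varepsilon)}\})$. Thus no minimax theorem holds for the AUC, even up to a constant, although the loss is bounded independently of the number of groups.
2. We find the leading constant $1/2$ in the dependence on $k$, and the exact ratio $(k+1)/2$ for pairwise comparison rules.
3. We show that the logistic objective of Yang et al. attains the optimal order, while the exponential loss does not.

### Related Work

**Group-Level AUCs.** Inter-group AUCs were studied by Kallus and Zhou (2019), and AUC constraints by Narasimhan et al. (2020) and Vogel, Bellet and Clémençon (2021). Yang et al. (2023) prove convergence to a stationary point of an empirical surrogate, without bounding the true minimax AUC. The consistency results of Gao and Zhou (2015) concern one population. Movahhedrad et al. (2026) ask when a comparison between two given scores survives all changes of group mix. We instead compare the best common score with the best mix-dependent scores.

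**Robust Hypothesis Testing.** The closest results concern tests between convex sets of distributions. If a least favourable pair exists in the sense of Huber and Strassen (1973), its likelihood ratio is optimal at all thresholds and there is no gap. Such pairs need not exist; see Gül (2026) for a recent separation. The general substitute is the likelihood ratio of the Hellinger-closest pair, which goes back to Le Cam and Birgé and is developed by Goldenshluger, Juditsky and Nemirovski (2015). Combined with Lemma A.2 below, it gives error $O(\varepsilon\log(1/\varepsilon))$. This is the best bound independent of $k$ that we can extract from earlier work. Proposition 4 shows that it is sharp for that scorer.

## 2 The Duality Gap For Group-Level AUCs

For $i\in[k]$, let $P_i$ and $Q_i$ be the feature distributions of the positives and negatives of group $i$. They are defined on an arbitrary measurable space $\mathcal X$ and have densities $p_i,q_i$ with respect to a common finite measure, which we omit from integrals. We write $Pg=\int g\,dP$. Logarithms are natural.

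A *scorer* is a measurable map $f(x,\omega)\in[-\infty,\infty]$, where the seed $\omega\sim\mathrm{Unif}[0,1]$ is drawn afresh for each individual and usually suppressed. For independent $X\sim P$ and $X'\sim Q$, its error is
$$R(f;P,Q)=1-\mathrm{AUC}=\Pr[f(X)<f(X')]+\tfrac12\Pr[f(X)=f(X')].$$
Put $R_{ij}(f)=R(f;P_i,Q_j)$.

A *comparator* is a measurable $\psi:\mathcal X^2\to[0,1]$ with $\psi(x,y)+\psi(y,x)=1$, read as the probability of placing $x$ below $y$. Its error is $\iint\psi(x,y)p(x)q(y)$. Every scorer, and every lottery over scorers, induces a comparator with the same errors. Pointwise minimization gives the Bayes error (Clémençon, Lugosi and Vayatis 2008)
$$R^*(P,Q)=\frac12\iint\min\{p(x)q(y),\,p(y)q(x)\},\tag{1}$$
which the scorer $p/q$ attains. We use the same formulas for finite measures. Then $R^*$ is monotone and positively homogeneous in each argument.

For probability vectors $a,b$, let $P_a=\sum_i a_iP_i$ and $Q_b=\sum_j b_jQ_j$. We compare
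$$\varepsilon^*=\max_{a,b}\inf_f R(f;P_a,Q_b)\quad\text{with}\quad \rho=\inf_f\max_{a,b}R(f;P_a,Q_b)=\inf_f\max_{i,j}R_{ij}(f).$$
Let $\rho_{\rm cmp}$ be the analogue of $\rho$ for comparators, so that $\varepsilon^*\le\rho_{\rm cmp}\le\rho\le1/2$. For $0<\varepsilon\le1/2$, define
$$\Gamma(k,\varepsilon)=\sup\{\rho/\varepsilon:\ k\text{ groups with }\varepsilon^*\le\varepsilon\},\qquad\Gamma_k=\sup_\varepsilon\Gamma(k,\varepsilon).$$
Define $\Gamma^{\rm cmp}(k,\varepsilon)$ and $\Gamma_k^{\rm cmp}$ likewise.

To see why a gap is possible, let $\Lambda$ be the set of probability distributions on $[k]^2$. The adversary of Yang et al. may choose any $\lambda\in\Lambda$, whereas a population produces only product weights $\lambda_{ij}=a_ib_j$. A pointwise loss depends only on the marginals of $\lambda$, so this distinction does not arise in classification.

The gap also requires that the group be hidden. If the features reveal it, score each individual by the randomized quantile of their within-group likelihood ratio among the negatives of their own group, as in covariate-adjusted ROC analysis (Janes and Pepe 2009). All negative scores become uniform, so $R_{ij}=R^*(P_i,Q_i)$ and $\rho=\varepsilon^*$.

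## 3 Tight Bounds with Surrogate Guarantee

Throughout, $0<\varepsilon\le1/2$ and $m=\min\{k,\sqrt{\log(1/\varepsilon)}\}$. The upper bounds are proved in Appendices A–C and the lower bounds in Section 4.

**Theorem 1.** *For all $k$ and $\varepsilon$,*
$$\frac m{18}\le\Gamma^{\rm cmp}(k,\varepsilon)\le\Gamma(k,\varepsilon)\le41\,m.$$
*For any number of groups, $\varepsilon^*\le\varepsilon$ implies $\rho\le12\,\varepsilon\,(2+\sqrt{\log(1/\varepsilon)})$.*

The upper bound uses a sum of two scores. The first, $u$, is assembled from minimax tests and satisfies tail bounds of order $\sqrt\varepsilon$. The second, $g$, is the Hellinger score, whose exponential moments have order $\sqrt{\varepsilon\log(1/\varepsilon)}$. If $u+g$ misranks a pair, then $u(X)\le g(X')$ or $g(X)\le u(X')$. Each event involves $g$ only once, so the factor $\sqrt{\log(1/\varepsilon)}$ is paid only once.

**Theorem 2.** *For every $k$,*
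$$\frac{k+1}2=\Gamma_k^{\rm cmp}\le\Gamma_k\le\min\Big\{k,\ \big(1+\sqrt{k/2}\big)^2\Big\}.$$

Here the scorer is the Bayes scorer of a suitable mixture, with a little noise added. The constant $1/2$ comes from Mantel's theorem on triangle-free graphs.

Next let $\ell(s)=\log(1+e^{-s})$ and $R^\ell_{ij}(f)=\mathbb E\,\ell(f(X)-f(X'))$ for $X\sim P_i$, $X'\sim Q_j$. Let $\rho_\ell=\inf_f\max_{i,j}R^\ell_{ij}(f)$, where $f$ ranges over bounded deterministic scorers.

**Theorem 3.** *If $\varepsilon^*\le\varepsilon$, then $\rho_\ell\le41\pi m\varepsilon$. Consequently, every $f$ with $\max_{i,j}R^\ell_{ij}(f)\le\rho_\ell+\delta$ satisfies*
$$\max_{i,j}R_{ij}(f)\le\frac{41\pi m\varepsilon+\delta}{\log2}.$$

A *Hellinger scorer* is $g=\frac12\log(p_a/q_b)$, where $(a,b)$ maximizes $\int\sqrt{p_aq_b}$. It is the classical minimax solution for the exponential loss.

**Proposition 4.** *For arbitrarily small $\varepsilon$, there are two-group instances with $\rho\le\varepsilon$ on which every Hellinger scorer has an intra-group error of at least $\frac1{16}\varepsilon\log(1/\varepsilon)$.*

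**Remark 1.** When $\rho>0$, we may take $\varepsilon=\rho$ in Theorem 3. The logistic objective thus approximates the true minimax error within a factor $O(\min\{k,\sqrt{\log(1/\rho)}\})$. For two groups this is an absolute constant.

**Remark 2.** Theorem 3 concerns global optimization of the population objective. It does not cover stationary points of a restricted model. We have not optimized the constants in Theorems 1 and 3, and large gaps occur only when the AUC is very close to one.

## 4 Synthetic Instances and Lower Bounds

### Construction

Fix $0<\theta\le e^{-3}$, $0<c\le1$, and a list $e_1,\dots,e_N$ of distinct edges on $[k]$, with loops allowed. Each edge defines one *level* of a finite feature space.

- If $e_n=\{i,j\}$ with $i\ne j$, level $n$ has two points $x_n,y_n$, with
$$P_i(x_n)=P_j(y_n)=c\,\theta^{N+1-n},\qquad Q_j(x_n)=Q_i(y_n)=\theta^n.$$
- If $e_n$ is a loop at $i$, level $n$ has one point, with $P_i$-mass $2c\,\theta^{N+1-n}$ and $Q_i$-mass $\theta^n$.

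All remaining positive mass is placed at a point $\top$, and all remaining negative mass at a point $\bot$. On a non-loop level, the two groups require opposite orders of $x_n$ and $y_n$. Put
$$w=c\,\theta^{N+1},\qquad\kappa=\max_{i,j}\sum_{d\ge1}\theta^d\,\#\{n:\ i\in e_n,\ j\in e_{n+d}\}.$$

**Lemma 5.** *This instance has $\rho_{\rm cmp}\ge Nw/k$ and $\varepsilon^*\le(1+2\kappa)w$.*

*Proof.* A non-loop level contributes $w\psi(x_n,y_n)$ to $R_{ii}$ and $w\psi(y_n,x_n)$ to $R_{jj}$. A loop contributes $w$ to $R_{ii}$ through a tie. Hence $\sum_iR_{ii}(\psi)\ge Nw$.

Given $a,b$, score the levels in increasing order, with $\bot$ lowest and $\top$ highest. Use the better order inside each level. A loop costs $wa_ib_i$. A non-loop level costs
$$w\Big(\frac{a_ib_j+a_jb_i}2+\min\{a_ib_i,a_jb_j\}\Big)\le w(a_ib_j+a_jb_i),$$
because the minimum is at most $\sqrt{a_ib_j\cdot a_jb_i}$. The edges are distinct, so these costs total at most $w$.

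Positives of level $n$ against negatives of level $n+d$ cost at most $2w\theta^d\sum_{i\in e_n,\,j\in e_{n+d}}a_ib_j$. These costs total at most $2\kappa w$. ∎

### Lower Bound in Theorem 2

List all $N=k(k+1)/2$ edges and loops, and let $\theta\to0$. Then $\kappa\to0$, and Lemma 5 gives $\Gamma_k^{\rm cmp}\ge(k+1)/2$. ∎

### Lower Bound in Theorem 1

If $m<18$, take identical groups with $Q(x)=1$, $P(x)=2\varepsilon$ and $P(\top)=1-2\varepsilon$. Then $\rho_{\rm cmp}=\varepsilon^*=\varepsilon$, which suffices.

Otherwise, Bertrand's postulate gives an odd prime $r\in[m/2,m]$. We use $r$ groups indexed by $\mathbb Z_r$. Duplicating groups up to $k$ changes neither $\rho_{\rm cmp}$ nor $\varepsilon^*$. We must order the edges so that $\kappa$ stays bounded for constant $\theta$.

Let $T=r(r-1)/2$. Define a walk by $z_T=0$ and
$$z_{(s-1)r+t}=st\bmod r\qquad(1\le s\le\tfrac{r-1}2,\ 0\le t<r).$$
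Its steps $\{st,s(t+1)\}$ are distinct edges, since an edge determines $\pm s$, hence $s$, and then $t$. Take every other step: $e_n=\{z_{2n-2},z_{2n-1}\}$ for $1\le n\le N=\lceil T/2\rceil$.

We claim that for each lag $l\ge1$ and each $(i,j)$, at most $l$ indices $v=(s-1)r+t$ satisfy $(z_v,z_{v+l})=(i,j)$. For $l\ge r$ this holds because $i$ occurs once for each $s$. For $l<r$ there are two cases.

- If $t+l\le r$, then $sl\equiv j-i$ and $st\equiv i$ determine $v$.
- Otherwise $t$ takes one of $l-1$ nonzero values, and each determines $s$ through $st\equiv i$.

This proves the claim.

If $i\in e_n$ and $j\in e_{n+d}$, then $(i,j)$ occurs at some $v\in\{2n-2,2n-1\}$ with lag $2d-1$, $2d$ or $2d+1$. So there are at most $6d$ such $n$. With $\theta=e^{-3}$, this gives $2\kappa\le12\theta/(1-\theta)^2<1$.

Since $N+1\le r(r-1)/4+3/2\le r^2/3$, we have $\theta^{N+1}\ge e^{-r^2}\ge\varepsilon$. We can therefore choose $c$ so that $w=\varepsilon/2$. Lemma 5 now gives $\varepsilon^*\le\varepsilon$ and
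$$\frac{\rho_{\rm cmp}}\varepsilon\ge\frac{r-1}8\ge\frac{m-2}{16}\ge\frac m{18}.\qquad∎$$

### Proof of Proposition 4

Let $N\ge4$, $w=2^{-N-1}$ and $\gamma=N\sqrt w/2<1$. On $\{1,\dots,N,A,B,\top,\bot\}$, set
$$P_1(n)=2^nw,\quad Q_1(n)=2^{-n},\quad P_1(B)=Q_1(A)=w,\quad P_2(A)=Q_2(B)=\gamma.$$
Place the remaining positive mass at $\top$ and the remaining negative mass at $\bot$. Under the order $\bot<B<1<\dots<N<A<\top$, all four errors are at most $2Nw+2w$. Thus $\rho\le\varepsilon:=4Nw$.

The affinity is
$$H(a,b)=N\sqrt{wa_1b_1}+\sqrt{\gamma wa_2b_1}+\sqrt{\gamma wa_1b_2}.$$
At a maximizer, $H\ge N\sqrt w=2\gamma$, which forces $a_1,b_1>0$. Also $a_2,b_2>0$, because the square root has infinite slope at zero.

Now $\partial H/\partial a_i=\frac12P_ie^{-g}$ and $P_ae^{-g}=H$. Stationarity therefore gives $\gamma e^{-g(A)}=P_2e^{-g}=H$, and symmetrically $\gamma e^{g(B)}=H$. Hence $g(A)<0<g(B)$, and
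$$R_{22}(g)=\gamma^2=N\varepsilon/16\ge\tfrac1{16}\varepsilon\log(1/\varepsilon).\qquad∎$$

## 5 Conclusion

Protecting all intra-group and inter-group AUCs can be harder than ranking any single population. The worst-case factor is $\Theta(\min\{k,\sqrt{\log(1/\varepsilon)}\})$. Lotteries and non-transitive comparisons cannot improve this order, and the minimax logistic objective attains it. The exact value of $\Gamma_k$ for scorers remains open. For two groups, our bounds place it in $[3/2,2]$.

## Appendix A: Auxiliary Lemmas

We use the following form of the minimax theorem.

**Lemma A.1** (Fan, Glicksberg and Hoffman 1957). *If $J_{ij}$, $i,j\in[k]$, are finite nonnegative convex functions on a convex set, then*
$$\inf\max_{i,j}J_{ij}=\max_{\lambda\in\Lambda}\inf\sum_{i,j}\lambda_{ij}J_{ij}.$$

For nonnegative integrable $p,q$, let $G_{p,q}(\tau)=\int q\,\mathbb I[p>\tau q]$. Then
$$\iint\min\{p(x)q'(y),\,p'(y)q(x)\}=\int_0^\infty G_{p,q}(\tau)\,G_{p',q'}(\tau)\,d\tau.\tag{2}$$
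Indeed, the integrand on the left vanishes if $q(x)q'(y)=0$. Otherwise it equals $q(x)q'(y)\min\{\frac pq(x),\frac{p'}{q'}(y)\}$, and Tonelli's theorem gives (2). In particular $R^*=\frac12\int G_{p,q}^2$, an identity familiar from ideal-observer theory (Barrett, Abbey and Clarkson 1998).

**Lemma A.2.** *Let $P,Q$ be probability measures with $R^*(P,Q)\le\varepsilon$. For all real $s,t$:*

1. $\int\min\{e^{-t}p,e^tq\}\le\sqrt{2\varepsilon}$.
2. $\int\sqrt{pq}\le H_\varepsilon:=\sqrt\varepsilon\,(2+\sqrt{\log(1/\varepsilon)})$.
3. *The scorer $h=\log(p/q)$ satisfies $\Pr[h(X)-h(X')\le s]\le2\varepsilon e^{s/2}$.*

*Proof.* For the first claim, the product of the integrand's values at $x$ and $y$ is at most the minimum in (1).

For the second, write $G=G_{p,q}$. We have $\int\sqrt{pq}=\int_0^\infty G(\tau)\,d\tau/(2\sqrt\tau)$ and $G(\tau)\le\min\{1,1/\tau\}$. The ranges $\tau<\varepsilon$ and $\tau>1/\varepsilon$ each contribute at most $\sqrt\varepsilon$. By Cauchy–Schwarz, the remaining range contributes at most $\sqrt{2\varepsilon}\sqrt{\frac12\log(1/\varepsilon)}$.

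For the third, (2) and Cauchy–Schwarz bound the probability by
$$\iint\min\{p(x)q(y),e^sp(y)q(x)\}=\int_0^\infty G(\tau)G(e^{-s}\tau)\,d\tau\le e^{s/2}\int_0^\infty G^2.\qquad∎$$

## Appendix B: The Sum of Two Scores

In Appendices B and C we assume $\varepsilon^*\le\varepsilon$.

**Lemma B.1.** *There is a deterministic scorer $u$ such that, for all $i,j$ and all real $t$,*
$$P_i(u\le t)\le6\sqrt\varepsilon\,e^t,\qquad Q_j(u\ge t)\le6\sqrt\varepsilon\,e^{-t}.$$

*Proof.* For $n\in\mathbb Z$ and measurable $\phi:\mathcal X\to[0,1]$, let $J_{ij}(\phi)=2^{-n}P_i(1-\phi)+2^nQ_j\phi$. If $\lambda$ has marginals $a,b$, then
$$\inf_\phi\sum_{i,j}\lambda_{ij}J_{ij}(\phi)=\int\min\{2^{-n}p_a,2^nq_b\}\le\sqrt{2\varepsilon}.$$
Lemma A.1 gives $\phi_n$ with all $J_{ij}(\phi_n)\le\frac32\sqrt\varepsilon$. By Markov's inequality, the set $S_n=\{\phi_n>1/2\}$ satisfies
$$P_i(S_n^c)\le3\sqrt\varepsilon\,2^n,\qquad Q_j(S_n)\le3\sqrt\varepsilon\,2^{-n}.$$

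Put $u(x)=\sup\{n\log2:x\in S_n\}$, with $\sup\emptyset=-\infty$. If $u(x)\le t$, then $x\notin S_n$ for the least $n$ with $2^n>e^t$. This gives the first bound. If $u(x)\ge t$, then $x\in S_n$ for some $n$ with $2^n\ge e^t$. Summing a geometric series gives the second. ∎

**Lemma B.2.** *For every $H>H_\varepsilon$ there is a deterministic scorer $h$ such that, for all $i,j$ and all real $s$,*
$$\Pr_{X\sim P_i,\,X'\sim Q_j}[h(X)-h(X')\le s]\le12\sqrt\varepsilon\,H\,e^{s/2}.$$

*Proof.* For bounded measurable $g$, let $J_{ij}(g)=P_ie^{-g}+Q_je^g$. If $\lambda$ has marginals $a,b$, then
$$\inf_g\sum_{i,j}\lambda_{ij}J_{ij}(g)=2\int\sqrt{p_aq_b}\le2H_\varepsilon.$$
The infimum is approached by truncating $\frac12\log(p_a/q_b)$ to $[-n,n]$, since the resulting integrands are dominated by $p_a+q_b$. Lemma A.1 gives a bounded $g$ with all $J_{ij}(g)\le2H$.

Let $h=u+g$. Almost surely $u(X)>-\infty$ and $u(X')<\infty$, so $h(X)-h(X')$ is well defined. If it is at most $s$, then
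$$u(X)\le g(X')+s/2\qquad\text{or}\qquad u(X')\ge g(X)-s/2.$$
By independence and Lemma B.1, these events have probabilities at most $6\sqrt\varepsilon\,e^{s/2}Q_je^g$ and $6\sqrt\varepsilon\,e^{s/2}P_ie^{-g}$. Adding them proves the lemma. ∎

**Upper bound in Theorem 1.** Take $s=0$ and let $H\downarrow H_\varepsilon$. This gives $\rho\le12\varepsilon(2+\sqrt{\log(1/\varepsilon)})$. Since $\varepsilon\le1/2$, the right side is at most $41\varepsilon\sqrt{\log(1/\varepsilon)}$. The remaining bound $\rho\le k\varepsilon$ is proved in Appendix C. ∎

**Proof of Theorem 3.** We have $\ell(d)=\int_d^\infty(1+e^s)^{-1}ds$ and $\int_{\mathbb R}e^{s/2}(1+e^s)^{-1}ds=\pi$. A bound $\Pr[h(X)-h(X')\le s]\le Ce^{s/2}$ for all $s$ therefore implies logistic risk at most $\pi C$.

The truncations of $h$ to $[-n,n]$ have losses at most $\max\{\log2,\ell(h(X)-h(X'))\}$. By dominated convergence, their risks converge to that of $h$. Lemma B.2 thus yields $\rho_\ell\le41\pi\varepsilon\sqrt{\log(1/\varepsilon)}$.

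Next, let $\lambda\in\Lambda$ have first marginal $a$, and let $b$ be uniform. Since $\lambda_{ij}\le ka_ib_j$, the sum $\sum\lambda_{ij}R_{ij}^\ell(f)$ is at most $k$ times the logistic risk under $(P_a,Q_b)$. By the third part of Lemma A.2 and truncation, its infimum is at most $2\pi k\varepsilon$. Lemma A.1 gives $\rho_\ell\le2\pi k\varepsilon$.

Finally, $R_{ij}(f)\le R^\ell_{ij}(f)/\log2$, because $\ell\ge\log2$ on $(-\infty,0]$. ∎

## Appendix C: Upper Bounds in Theorem 2

For $\lambda\in\Lambda$, put $\tilde P_j=\sum_i\lambda_{ij}P_i$, so that $\sum_{i,j}\lambda_{ij}R_{ij}(\cdot)=\sum_jR(\cdot\,;\tilde P_j,Q_j)$. Each $\tilde P_j$ is a multiple of a mixture, and their masses sum to one. By homogeneity,
$$E:=R^*\Big(\sum_j\tilde P_j,\sum_jQ_j\Big)\le k\varepsilon,\qquad D:=\sum_jR^*(\tilde P_j,Q_j)\le\varepsilon.\tag{3}$$

### Comparators

Let $I=\inf_\psi\sum_jR(\psi;\tilde P_j,Q_j)$ and $O=\sum_{i\ne j}R^*(\tilde P_i,Q_j)$. Evaluating the Bayes rule of the pooled pair gives $E\ge I+O$.

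On the other hand, $\min\{\sum_i A_i,\sum_j B_j\}\le\sum_{i,j}\min\{A_i,B_j\}$ for nonnegative numbers. Pointwise minimization, (2) and $GG'\le(G^2+G'^2)/2$ therefore give
$$I=\frac12\iint\min\Big\{\sum_i\tilde p_i(x)q_i(y),\sum_j\tilde p_j(y)q_j(x)\Big\}\le\frac12\sum_{i,j}\int_0^\infty G_{\tilde p_i,q_j}G_{\tilde p_j,q_i}\le D+O.$$
Hence $2I\le D+E\le(k+1)\varepsilon$ for every $\lambda$. By Lemma A.1, $\rho_{\rm cmp}\le(k+1)\varepsilon/2$. ∎

### Scorers

Write $p=\sum_j\tilde p_j$, $q=\sum_jq_j$ and $L=p/q$, with $L=\infty$ where $q=0$. For $0<\eta<1$, define the scorer $F_\lambda(x,\omega)=\log L(x)+\eta\omega$.

**Lemma C.1.** $\displaystyle\sum_jR(F_\lambda;\tilde P_j,Q_j)\le e^\eta\min\big\{E,\ (\sqrt{E/2}+\sqrt D)^2\big\}$.

*Proof.* Almost every positive has $L>0$, and almost every negative has $L<\infty$. Errors therefore occur only when both points lie in $\{0<L<\infty\}$, where ties have probability zero. We restrict to this set and put $\alpha_i=\tilde p_i/p$ and $\beta_j=q_j/q$.

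Let $\nu$ be the measure on labelled points $(x,\omega,i,j)$ with density $q(x)\alpha_i(x)\beta_j(x)$. Call an ordered pair of labelled points *bad* if $F_\lambda<F_\lambda'$ and $i=j'$, where primes refer to the second point. Summing over the labels shows that
$$\sum_jR(F_\lambda;\tilde P_j,Q_j)=\iint_{\rm bad}L\,d\nu\,d\nu'.$$
On bad pairs, $L\le e^\eta\min\{L,L'\}$. The sum is therefore at most $e^\eta\int_0^\infty W(\tau)\,d\tau$, where $W(\tau)$ is the mass of bad pairs with $L,L'>\tau$.

Let $M(\tau)=\nu(L>\tau)$, and let $o_j(\tau)$ be the part of this mass with label $(j,j)$. Then $M=G_{p,q}$ and $o_j=G_{\alpha_j\beta_jp,\,\alpha_j\beta_jq}$. Since $\alpha_j\beta_jp\le\tilde p_j$ and $\alpha_j\beta_jq\le q_j$, identity (2) and the monotonicity of $R^*$ give
$$\tfrac12\int M^2=E,\qquad\tfrac12\int\|o\|_2^2\le D.\tag{4}$$
The trivial inequality $W\le M^2/2$ proves the first bound, which suffices for $k=1$.

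For the second bound, fix $\tau$. Call a point *diagonal* if its two labels agree, and let $M_0$ be the mass of the other points. We distinguish three kinds of bad pairs.

*Neither point is diagonal.* These pairs form a triangle-free graph. Indeed, a triangle listed by increasing score would have $i_1=j_2$, $i_1=j_3$ and $i_2=j_3$, forcing $i_2=j_2$. Mantel's theorem states that a triangle-free graph on $n$ vertices has at most $n^2/4$ edges. Apply it to $n$ independently sampled non-diagonal points, take expectations, and let $n\to\infty$. The mass of these bad pairs is then at most $M_0^2/4$.

*Exactly one point is diagonal.* A point labelled $(i,j)$ can be paired only with the diagonal labels $(i,i)$ and $(j,j)$. The mass is at most $M_0\sigma$, where $\sigma=\max_{i\ne j}(o_i+o_j)\le\sqrt2\|o\|_2$.

*Both points are diagonal.* Their labels must agree, so the mass is at most $\|o\|_2^2/2$.

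Since $M_0\le M-\sigma$, we conclude that
$$W\le\frac{M^2}4+\frac{M\sigma}2+\frac{\|o\|_2^2}2\le\frac12\Big(\frac M{\sqrt2}+\|o\|_2\Big)^2.$$
Minkowski's inequality and (4) complete the proof. ∎

It remains to find one scorer that serves all pairs of groups. The errors are not convex in the scorer, so we use the standard fixed-point argument for variational inequalities.

Let $V=\min\{k,(1+\sqrt{k/2})^2\}$. Put $\lambda^\eta_{ij}=(1-\eta)\lambda_{ij}+\eta/k^2$ and $\mathbf R(\lambda)=(R_{ij}(F_{\lambda^\eta}))_{i,j}$. By Lemma C.1 and (3),
$$\langle\lambda,\mathbf R(\lambda)\rangle\le\frac{e^\eta}{1-\eta}\,V\varepsilon\qquad\text{for all }\lambda\in\Lambda.$$

The map $\mathbf R$ is continuous. Indeed, all entries of $\lambda^\eta$ are positive, so for $P_i\otimes Q_j$-almost every $(x,y)$ the ratio $L(y)/L(x)\in[0,\infty)$ is continuous in $\lambda$. The noise makes the conditional misranking probability a continuous function of this ratio, and dominated convergence applies.

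Let $\Pi$ be the Euclidean projection onto $\Lambda$. By Brouwer's theorem, $\lambda\mapsto\Pi(\lambda+\mathbf R(\lambda))$ has a fixed point $\lambda^*$. It satisfies $\langle\lambda-\lambda^*,\mathbf R(\lambda^*)\rangle\le0$ for every $\lambda\in\Lambda$. Therefore
$$\rho\le\max_{i,j}\mathbf R_{ij}(\lambda^*)=\langle\lambda^*,\mathbf R(\lambda^*)\rangle\le\frac{e^\eta}{1-\eta}\,V\varepsilon.$$
Letting $\eta\to0$ gives $\rho\le V\varepsilon$. ∎
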